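# Many A/B Tests under Interference: An Unknown Network Costs Only a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, the global average treatment effect (GATE) can be estimated from a superset of each unit's neighbors, but the known error bounds grow polynomially in the superset size $D$. We study how far this dependence can be reduced when the same $n$ units take part in $T$ different A/B tests. The tests share only an unknown graph of bounded degree. Outcomes and effects may change arbitrarily from test to test, and the graph is in general not identifiable. We construct an online estimator of all $T$ effects with average squared error $O(1/n+(\log D)/T)$, and prove that this is optimal when supersets are large or tests are numerous. In particular, with no network information at all, the minimax risk is of order $\min\{1,\,1/n+(\log n)/T\}$ for every $n$ and $T$. A polynomial-time estimator attains $O(1/n+\sqrt{\log(nT)/T})$, and low-degree polynomial estimators cannot improve on the square root.

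## 1 INTRODUCTION

An A/B test is usually run to decide whether to launch a change to everyone, so the quantity of interest is the GATE. When units influence one another, comparing the two arms misses the spillovers, and the usual corrections require the interference graph. Shankar et al. (2024) showed that a list of candidate neighbors for each unit is enough, provided that it contains the true ones. Their estimator, UNITE, is unbiased. For lists of size $D$ and interactions of order $\beta$, their variance bound is of order $D^{\beta+1}/n$, which is vacuous for coarse lists.

Their motivating use case is the continuous optimization of an online service. They set aside methods that combine several trials, because those methods need outcomes to be stable across trials. Yet such a service does run many trials on one population, as in the following examples.

**(A) Social products.** A ranking change, a new notification and a price cut have unrelated effects, but all of them spill over along the same friendships.

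**(B) Multiple devices.** The feature under test changes every week, while the unobserved links between one person's devices persist.

We show that this shared structure is enough to replace network information, with no stationarity assumption.

**Contributions.** For bounded degree and Bernoulli assignment, we prove the following.

1. An online estimator has *total* squared error $O(T/n+\log D)$ over $T$ tests (Theorem 1). The term $T/n$ is unavoidable even with a known graph, so the cost of not knowing the graph does not grow with $T$.
2. This rate is minimax for every $T$ when $D=n$, and for every $D$ when $T\ge n$ (Theorem 3 and Corollary 2). With no network information, the average risk can tend to zero exactly when $n\to\infty$ and $T/\log n\to\infty$.
3. A polynomial-time online estimator is consistent under the same condition (Theorem 2).
4. With no network information, estimators of degree $k$ in the outcomes have risk $\Omega(1/(k\sqrt T))$. Linear ones, including UNITE, have risk $\Omega(1)$ for every $T$ (Theorem 4).

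## 2 RELATED WORK

The weights in UNITE are those that Cortez-Rodriguez et al. (2023) derived for a known graph. Eichhorn et al. (2024) extend them to clustered designs. Kandiros et al. (2026) and Karwa and Airoldi (2026) give minimax bounds for one experiment on an observed network.

Without the graph, Yu et al. (2022) and Cortez et al. (2022) estimate the GATE from baseline measurements or staggered rollouts. These methods measure the same outcome functions more than once. Bandit methods for unknown networks likewise learn a response model that is common to all rounds (Agarwal et al., 2024; Gleich et al., 2026; Wang et al., 2026). Jia et al. (2025) let outcomes and edges drift during one experiment. In our setting, every outcome function is evaluated once and every test has its own estimand. The loss is therefore a compound loss in the sense of Robbins (1951).

The closest technical work is Collier and Dalalyan (2019). They estimate the sum of a sparse family of vectors observed in independent Gaussian noise. Their *greedy subset selection* repeatedly extracts a smallest subset whose sum is too large to be noise, and its error bound has the same shape as ours. Our insertion rule is adapted from theirs.

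Their procedure is offline and relies on independence. Our scores are strongly dependent, and each estimate must be issued before later tests are run. We handle this with a deletion rule and an amortized chaining argument. Their efficient method, which thresholds the norm of each vector, does not carry over, because true and false candidates can have identical norms here.

We also use the coloring argument of Janson (2004) and a dyadic decomposition in the style of the Rademacher–Menshov inequality. Our efficient estimator is related to covariance thresholding for sparse PCA (Deshpande and Montanari, 2016). Theorem 4 follows the low-degree viewpoint of Schramm and Wein (2022).

## 3 POOLED UNITE

This section sets up the model and describes two estimators. All proofs are in the appendices.

### 3.1 Notation and Assumptions

Fix $p\in(0,1)$ and integers $1\le\beta<d$. The symbols $c$ and $C$ denote positive constants that depend only on $(p,\beta,d)$ and may change between occurrences. Let $2\le D\le n$. Our assumptions fall into three groups.

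**(I) Partial Graph.** We are given sets $\mathcal M_i\subseteq[n]$ of size at most $D$. The true neighborhoods $\mathcal N_i$ are unknown and are the same in all tests. With $\mathcal O_j=\{i:j\in\mathcal N_i\}$, we assume
$$i\in\mathcal N_i\subseteq\mathcal M_i,\qquad |\mathcal N_i|\le d,\qquad|\mathcal O_j|\le d.\tag{A1}$$
The case of no network information is $\mathcal M_i=[n]$.

**(II) Motif Model.** In test $t$, the potential outcomes are
$$Y_{it}(z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S,t}\prod_{j\in S}z_j\ \in[-1,1],\qquad z\in\{0,1\}^n.\tag{A2}$$
No relation between the coefficients of different tests is assumed. They may be random and may depend on earlier assignments and outcomes. Bounded noise is absorbed in the intercept. When $\beta$ is the largest neighborhood size, (A2) allows any bounded function of the neighbors' treatments.

**(III) Randomization.** Let $\mathcal F_t$ be generated by the outcome functions of tests $1,\dots,t$ and the assignments of tests $1,\dots,t-1$. We assume
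$$Z_t\sim\mathrm{Bernoulli}(p)^{\otimes n},\quad\text{independently of }\mathcal F_t.\tag{A3}$$

We observe $Z_t$ and $Y_{it}=Y_{it}(Z_t)$. The GATE of test $t$ is
$$\tau_t=\frac1n\sum_i\big(Y_{it}(\vec1)-Y_{it}(\vec0)\big).$$
The minimax risk is
$$R(n,D,T)=\max_{\mathcal M}\ \inf_{\hat\tau}\ \sup_{\mathcal N,\,Y}\ \frac1T\sum_{t=1}^T\mathbb E(\hat\tau_t-\tau_t)^2,$$
where the estimator may use the data of all $T$ tests. An estimator is *online* if $\hat\tau_t$ uses only tests $1,\dots,t$ and does not depend on $T$.

**Remark 1.** The graph cannot be recovered in this model. Take a permutation $\pi$ and independent uniform signs $a_{it}$, and set $Y_{it}(z)=a_{it}(2z_{\pi(i)}-1)$. Each edge $\pi(i)\to i$ has maximal strength in every test, yet the law of the data does not depend on $\pi$.

**Remark 2.** Averaging over tests is necessary. Pooling cannot improve the worst case of one designated test, since all other tests might have zero outcomes.

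### 3.2 Estimation

A *motif* is a pair $e=(i,S)$ with $\emptyset\ne S\subseteq\mathcal M_i$ and $|S|\le\beta$. It is *true* if $S\subseteq\mathcal N_i$, and *false* otherwise. Let $\mathcal E$ be the set of all motifs and $\mathcal E^*$ the set of true ones. The *score* of $e$ in test $t$ is
$$X_t(e)=Y_{it}\Big(\prod_{j\in S}\frac{Z_{jt}-p}{p}-\prod_{j\in S}\frac{p-Z_{jt}}{1-p}\Big).$$
For a set $U$ of motifs and a set $I$ of tests, write
$$X_t(U)=\sum_{e\in U}X_t(e),\qquad\|X(U)\|_I^2=\sum_{t\in I}X_t(U)^2.$$
UNITE is $X_t(\mathcal E)/n$, and an oracle would use $X_t(\mathcal E^*)/n$.

Although $\mathcal E^*$ cannot be identified, there are only $e^{O(n\log D)}$ admissible graphs. Searching over all of them can create only $O(\log D)$ of spurious squared effect beyond ordinary noise, summed over all tests. A group of true motifs that contributes more than this can be detected, and a group that contributes less can be ignored.

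To make this precise, say that $(i,S)$ *touches* the units in $\{i\}\cup S$. The *load* of $U$ is the largest number of its motifs that touch one unit. Put
$$s=nd^\beta,\quad L=d^{\beta+1},\quad B=2\min(p,1-p)^{-\beta},\quad v=8d^2LB^2,\quad P=36sD^\beta.$$
Then $|\mathcal E^*|\le s$, $|\mathcal E|\le nD^\beta\le P$ and $|X_t(e)|\le B$. A true motif $(i,S)$ that touches $j$ has $i\in\mathcal O_j$, so $\mathcal E^*$ has load at most $L$.

Let $h(x,m)=x\log(em/x)$, with $h(0,m)=0$, and define
$$\phi_t(k,\ell)=\sqrt{20vk\,\big[h(k,P)+h(\ell,t)\big]}.$$
A set $U\subseteq\mathcal E$ is an *alarm at time $t$* if its load is at most $L$ and
$$\|X(U)\|_I>4\,\phi_t(|U|,|I|)\quad\text{for some }I\subseteq[t].$$

**The estimator.** Start with $G=\emptyset$. After test $t$, repeat the following steps as long as some alarm at time $t$ is disjoint from $G$.

1. Insert into $G$ a smallest alarm that is disjoint from $G$.
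2. While some unit is touched by at least $4L$ motifs of $G$, pick such a unit and delete from $G$ all motifs that touch it.

Let $G_t$ be the resulting set, and report $\hat\tau_t=X_t(G_t)/n$, clipped to $[-2,2]$. To guarantee termination, freeze $G$ permanently if the cumulative number of motif insertions exceeds $4s$.

Step 2 keeps the selected scores weakly dependent. It can discard true motifs, which may be inserted again later.

**Theorem 1.** *Under A1–3, with probability at least $1-n^{-2}$, simultaneously for all $T\ge1$ and all nonempty $I\subseteq[T]$,*
$$\sum_{t\in I}(\hat\tau_t-\tau_t)^2\le C\Big(\log D+\frac{|I|}{n}\log\frac{eT}{|I|}\Big).\tag{1}$$
*Moreover, for every $T$,*
$$\frac1T\sum_{t\le T}\mathbb E(\hat\tau_t-\tau_t)^2\le C\Big(\frac1n+\frac{\log D}{T}\Big).$$

Taking $I$ to be the set of tests with error above $\varepsilon$ gives a bound on the number of mistakes.

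**Corollary 1.** *Let $C$ be the constant in (1). On the same event, whenever $\varepsilon^2\ge2C\log(eT)/n$, at most $2C\varepsilon^{-2}\log D$ of the first $T$ tests have $|\hat\tau_t-\tau_t|>\varepsilon$.*

Thus, for fixed $\varepsilon$ and with no network information, only $O(\log n)$ out of exponentially many tests are misjudged.

### 3.3 Polynomial-Time Estimation

Searching for alarms by brute force takes exponential time. A cheaper rule uses pairs of motifs. Define
$$Q_t(e,e')=\sum_{u\le t}X_u(e)X_u(e'),\qquad\lambda_t=B^2\sqrt{8t\log(Pt)}.$$
Call $e'$ a *partner* of $e$ by time $t$ if $|Q_u(e,e')|>\lambda_u$ for some $u\le t$. The motif $e$ is *accepted* at time $t$ if there is no set of at most $d$ units such that each of these partners touches a unit of the set. Let $\hat\tau^{\rm pair}_t$ be the sum of $X_t(e)/n$ over the accepted motifs, clipped to $[-2,2]$.

**Theorem 2.** *Under A1–3, the online estimator $\hat\tau^{\rm pair}$ uses at most $Cn^2D^{2\beta}$ operations per test, and*
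$$\frac1T\sum_{t\le T}\mathbb E(\hat\tau^{\rm pair}_t-\tau_t)^2\le C\Big(\frac1n+\sqrt{\frac{\log(nT)}{T}}\Big).$$

## 4 LOWER BOUNDS

The bounds in this section apply to offline estimators, and they hold even if all outcome functions are fixed before the first test.

### 4.1 Arbitrary Estimators

When $p=1/2$, motifs with $|S|$ even have score zero. Accordingly, set $b=\beta-1$ if $p=1/2$ and $\beta$ is even, and $b=\beta$ otherwise.

**Theorem 3.** *For all $2\le D\le n$ and $T\ge1$, the risk $R=R(n,D,T)$ satisfies:*

- *(i) $R\ge1/n$, even if the graph is revealed;*
- *(ii) $R\ge c\min\{1,\ T^{-1}\log(1+TD^b/n)\}$;*
- *(iii) $R\ge c\min\{1,\ T^{-1}\log(cD^2/n)\}$.*

By (ii), a polynomial price $D^b/n$ must be paid as long as $T\le n/D^b$. Somewhat beyond that point, Theorem 1 is sharp.

**Corollary 2.** *Fix $\gamma>0$. If $\max\{D^2,TD^b\}\ge nD^\gamma$, then, up to constants depending on $(p,\beta,d,\gamma)$,*
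$$R(n,D,T)\asymp\min\Big\{1,\ \frac1n+\frac{\log D}{T}\Big\}.$$
*The condition holds with $\gamma=1$ whenever $D=n$ or $T\ge n$.*

### 4.2 Low-Degree Estimators

An estimator has *degree $k$* if every $\hat\tau_t$ is a polynomial of degree at most $k$ in the $nT$ observed outcomes. Its coefficients may be arbitrary functions of all the assignments. UNITE and its self-normalized version have degree one. So does its doubly robust version when the outcome models are fixed in advance.

**Theorem 4.** *Let $\mathcal M_i=[n]$ for all $i$. Every estimator of degree $k\ge1$ has worst-case average risk at least $c/(k\sqrt T)$. If $k=1$, the risk is at least $c$.*

For example, if $T=n$ and $k$ is polylogarithmic in $n$, this bound is $n^{-1/2-o(1)}$, whereas the minimax risk is of order $(\log n)/n$. This is evidence that the square root in Theorem 2 is a computational barrier. It is not a hardness proof for all polynomial-time algorithms.

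## 5 CONCLUSION

Over a stream of unrelated A/B tests, the polynomial cost of a coarse superset can be replaced by a total cost of order $\log D$, and in general by nothing smaller. This remains true when no superset is available and the graph cannot be identified.

Our results are theoretical and concern Bernoulli designs. We have not optimized the dependence on $(p,\beta,d)$. The bounds do not match for small supersets with few tests, outside the range of Corollary 2.

## A Useful Lemmas

The functions $\chi_S(z)=\prod_{j\in S}(z_j-p)/\sqrt{p(1-p)}$ are orthonormal under the design. For $|S|=k\ge1$, put
$$\kappa_k=\chi_S(\vec1)-\chi_S(\vec0)=\Big(\frac{1-p}p\Big)^{k/2}-(-1)^k\Big(\frac p{1-p}\Big)^{k/2}.$$
This vanishes only if $p=1/2$ and $k$ is even. Direct substitution gives $X_t(i,S)=\kappa_{|S|}Y_{it}\chi_S(Z_t)$. Write $\bar X_t(U)=X_t(U)-\mathbb E[X_t(U)\mid\mathcal F_t]$.

We use the following elementary facts about $h$.

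- On $0\le x\le m$, the function $h(x,m)$ is concave and increasing in $x$, nondecreasing in $m$, and at least $x$.
- For integers $1\le k\le m$, we have $\binom mk\le e^{h(k,m)}$ and $h(k,m)\ge\log(em)$.

In particular, $\phi_t(k,\ell)$ is nondecreasing in $t$, in $k\le P$ and in $\ell\le t$. The ratio $\phi_t(k,\ell)^2/k$ is also nondecreasing in $k$.

The first lemma contains the known unbiasedness of UNITE.

**Lemma 1.** *Under A1–3:*

- *(a) $\mathbb E[X_t(\mathcal E^*)\mid\mathcal F_t]=n\tau_t$.*
- *(b) Given $\mathcal F_t$, the score of a motif that touches no unit of $\mathcal O_j$ does not depend on $Z_{jt}$.*
- *(c) Let $e=(i,S)$ be false and $j\in S\setminus\mathcal N_i$. Then $\mathbb E[X_t(e)\mid\mathcal F_t]=0$. Also, $\mathbb E[X_t(e)X_t(e')\mid\mathcal F_t]=0$ for every $e'$ that touches no unit of $\mathcal O_j$.*

*Proof.* (a) By (A2), $Y_{it}(\cdot)=\sum_S\theta_S\chi_S$, where $S$ ranges over subsets of $\mathcal N_i$ of size at most $\beta$. Orthonormality gives $\mathbb E[X_t(i,S)\mid\mathcal F_t]=\kappa_{|S|}\theta_S$. The sum over nonempty $S$ is $Y_{it}(\vec1)-Y_{it}(\vec0)$.

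(b) The score of $(i,S)$ uses only the coordinates in $\mathcal N_i\cup S$. If $j\in\mathcal N_i$, the motif touches $i\in\mathcal O_j$. If $j\in S$, it touches $j\in\mathcal O_j$.

(c) Both variables equal $Z_{jt}-p$ times a function of the other coordinates. ∎

**Lemma 2.** *Every fixed $U$ of load at most $4L$ satisfies $\mathbb E\bar X_t(U)^2\le v|U|$. Moreover, there is an event $\Omega$ of probability at least $1-P^{-2}$ on which*
$$\|\bar X(U)\|_I\le\phi_t(|U|,|I|)$$
*for all $t$, all $I\subseteq[t]$ and all $U\subseteq\mathcal E$ of load at most $4L$.*

*Proof.* Fix such a $U$, of size $k\ge1$. Each score uses fewer than $2d$ coordinates of $Z_t$. By the proof of Lemma 1(b), each coordinate is used by at most $4dL$ motifs of $U$. Greedy coloring therefore splits $U$ into $r=8d^2L$ classes $U^1,\dots,U^r$, such that the scores in each class use disjoint coordinates. Given $\mathcal F_t$, the scores in a class are independent. Hölder's inequality and Hoeffding's lemma give, for every real $\eta$,
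$$\mathbb E\big[e^{\eta\bar X_t(U)}\mid\mathcal F_t\big]\le\prod_{a\le r}\mathbb E\big[e^{r\eta\bar X_t(U^a)}\mid\mathcal F_t\big]^{1/r}\le e^{\eta^2vk/2}.$$
This implies the variance bound.

Now take $\eta=g/\sqrt{2vk}$ and average over an independent standard normal $g$. We obtain
$$\mathbb E\big[e^{\bar X_t(U)^2/(4vk)}\mid\mathcal F_t\big]\le\mathbb Ee^{g^2/4}=\sqrt2.$$
For a fixed set $I$ of size $\ell\ge1$, iterated conditioning and Markov's inequality give
$$\Pr\big(\|\bar X(U)\|_I^2>4vk(\ell+x)\big)\le e^{-x}.$$

Let $H=h(k,P)+h(\ell,t)$ and $x=4H$. Since $\ell\le H$, the threshold is at most $\phi_t(k,\ell)^2$. There are at most $e^H$ pairs $(U,I)$ of these sizes with $I\subseteq[t]$. The total failure probability is thus at most
$$\sum_{t\ge1}\sum_{k\le P}\sum_{\ell\le t}e^{-3H}\le\sum_{t\ge1}\frac{Pt}{(eP)^3(et)^3}\le P^{-2}.\qquad∎$$

The next lemma is deterministic. It passes from fixed sets to sets that change over time, with no logarithmic loss.

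**Lemma 3.** *Let $m=2^K$ with $2m\le P$. Let $U_0=\emptyset$ and $U_1,\dots,U_T\subseteq\mathcal E$ satisfy $\sum_{t\le T}|U_t\triangle U_{t-1}|<m$. Suppose that*
$$\|X(W)\|_J\le4\phi_t(|W|,|J|)\quad\text{for all }t\le T,\ W\subseteq U_t,\ J\subseteq[t].\tag{2}$$
*Then $\sum_{t\in I}X_t(U_t)^2\le C\phi_T(2m,|I|)^2$ for every $I\subseteq[T]$.*

*Proof.* Let $a_t=\sum_{u\le t}|U_u\triangle U_{u-1}|$. For $k=0,\dots,K$, partition $I$ into at most $2^k$ *cells of level $k$*, according to the value of $\lfloor2^ka_t/m\rfloor$. These partitions are nested.

For $t\in I$, let $V_t^k$ be the intersection of the sets $U_u$ over the level-$k$ cell containing $t$, and let $V_t^{-1}=\emptyset$. On a level-$K$ cell, $a_u$ is constant and hence so is $U_u$. Therefore
$$V_t^{-1}\subseteq V_t^0\subseteq\dots\subseteq V_t^K=U_t.$$
Put $W_t^k=V_t^k\setminus V_t^{k-1}$. Then $X_t(U_t)=\sum_kX_t(W_t^k)$, and $W_t^k$ is constant on each level-$k$ cell.

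We claim that $|W_t^k|\le2m2^{-k}$. For $k=0$, this follows from $|U_t|<m$. For $k\ge1$, each element of $W_t^k$ changes membership between the first and last times of the level-$(k-1)$ cell containing $t$. Fewer than $m2^{-(k-1)}$ changes occur in that period.

Apply (2) to each level-$k$ cell $J$, at its last time. Summing over the cells and using the concavity of $h$,
$$\sum_{t\in I}X_t(W_t^k)^2\le320v\cdot2m2^{-k}\Big[2^kh(2m2^{-k},P)+2^kh(|I|2^{-k},T)\Big].$$
For $x\le y$ we have $2^kh(x2^{-k},y)=h(x,y)+xk\log2\le(k+1)h(x,y)$. So the right side is at most $16(k+1)2^{-k}\phi_T(2m,|I|)^2$. Since $\sum_k\sqrt{(k+1)2^{-k}}$ is finite, the triangle inequality in $\mathbb R^I$ completes the proof. ∎

## B Proof for the Pooled Estimator

*Proof of Theorem 1.* We work on the event $\Omega$ of Lemma 2. By Lemma 1(c), $X=\bar X$ on sets of false motifs.

**Step 1: more than half of each inserted set is true.** Let $U$ be inserted at time $t$, and let $I$ witness that it is an alarm. Write $U^{\rm tr}$ and $U^{\rm f}$ for its true and false parts, and suppose that $|U^{\rm tr}|\le|U|/2$.

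The set $U^{\rm tr}$ has load at most $L$, is disjoint from $G$, and is smaller than $U$. It is therefore not an alarm. Using this for $U^{\rm tr}$ and Lemma 2 for $U^{\rm f}$,
$$\|X(U)\|_I\le4\phi_t(|U^{\rm tr}|,|I|)+\phi_t(|U^{\rm f}|,|I|)\le(2\sqrt2+1)\,\phi_t(|U|,|I|).$$
Since $2\sqrt2+1<4$, this contradicts the choice of $I$.

**Step 2: $G$ undergoes at most $8s$ changes in total.** At any stage, let $a$ and $q$ count the motif insertions and deletions so far, with multiplicity. Let $a^*$ and $q^*$ count those of true motifs.

Step 1 gives $a^*\ge a/2$. Each round of deletion removes at least $4L$ motifs touching one unit, and at most $L$ of them are true. Hence $q^*\le q/4\le a/4$. It follows that
$$a/4\le a^*-q^*=|G\cap\mathcal E^*|\le s.$$
Thus $q\le a\le4s$ at all times, and $G$ is never frozen. After each test, $G_t$ has load below $4L$, and no alarm at time $t$ is disjoint from it.

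**Step 3: the error.** By Lemma 1(a),
$$X_t(G_t)-n\tau_t=X_t(G_t\setminus\mathcal E^*)-X_t(\mathcal E^*\setminus G_t)+\bar X_t(\mathcal E^*).$$
Both sequences of sets on the right satisfy (2):

- Subsets of $G_t\setminus\mathcal E^*$ are false and have load below $4L$, so Lemma 2 applies.
- Subsets of $\mathcal E^*\setminus G_t$ have load at most $L$ and are disjoint from $G_t$, so they are not alarms.

By Step 2, each sequence undergoes at most $9s$ changes, counting from the empty set. Apply Lemma 3 with $m$ the power of two in $(9s,18s]$, and apply Lemma 2 to $\mathcal E^*$. This gives
$$\sum_{t\in I}\big(X_t(G_t)-n\tau_t\big)^2\le C\phi_T(36s,|I|)^2\le C\big[s^2\log(eD^\beta)+s\,h(|I|,T)\big].$$
Clipping cannot increase the error, because $|\tau_t|\le2$. Dividing by $n^2$ proves (1).

For the bound in expectation, take $I=[T]$. Outside $\Omega$ each squared error is at most 16, and $\Pr(\Omega^c)\le n^{-2}$. ∎

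## C Proof for the Polynomial-Time Estimator

*Proof of Theorem 2.* Updating all pairs costs $O(|\mathcal E|^2)$ operations per test. To decide whether $e$ is accepted, start from the empty set of units. Find a partner that touches no chosen unit, and branch on which of its at most $\beta+1$ units to add. Stop at depth $d$. This costs at most $C|\mathcal E|$ operations per motif.

**False motifs.** For each false $e=(i,S)$, fix $j(e)\in S\setminus\mathcal N_i$. If $e'$ touches no unit of $\mathcal O_{j(e)}$, Lemma 1(c) shows that $Q_t(e,e')$ is a martingale. Its increments are bounded by $B^2$, so Azuma's inequality gives
$$\Pr\big(|Q_t(e,e')|>\lambda_t\big)\le2(Pt)^{-4}.$$
Take a union bound over all such pairs and all $t$. With probability at least $1-3P^{-2}$, every partner of every false $e$ touches $\mathcal O_{j(e)}$. Since $|\mathcal O_{j(e)}|\le d$, no false motif is ever accepted on this event.

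**True motifs.** Partners only accumulate, so an accepted motif stays accepted. Let $T_e$ be the number of tests in $[T]$ at which $e$ is not yet accepted, and let $U_t=\{e\in\mathcal E^*:t\le T_e\}$. With $Q_0=0$,
$$\sum_{t\le T}X_t(U_t)^2=\sum_{e,e'\in\mathcal E^*}Q_{\min(T_e,T_{e'})}(e,e').$$
Fix $e$ with $T_e\ge1$. Its partners by time $T_e$ all touch one set of at most $d$ units, so at most $dL$ of them are true. Each of these contributes at most $B^2T$. Every other $e'$ contributes at most $\lambda_T$. Hence the sum is at most $s^2\lambda_T+sdLB^2T$.

On the event above, the error before clipping is $(\bar X_t(\mathcal E^*)-X_t(U_t))/n$. Using the variance bound of Lemma 2, the average risk is at most
$$\frac{2}{n^2}\Big(vs+sdLB^2+\frac{s^2\lambda_T}{T}\Big)+\frac{48}{P^2}.$$
This has the stated order. ∎

## D Proofs of the Lower Bounds

Form $g=\lfloor n/D\rfloor\ge n/(2D)$ disjoint blocks of $D$ units. Let $\mathcal M_i$ be the block of $i$, or $\{i\}$ if $i$ is left over. Fix an estimator, and let $\rho$ be its worst-case average risk for these candidate sets. We bound $\rho$ by drawing the graph and the outcome functions at random, independently of the assignments $Z$. Outcomes that we do not specify are zero. Norms and inner products are Euclidean.

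### D.1 Proof of Theorem 3(i)

Take $\mathcal N_i=\{i\}$, and let the two potential outcomes of each unit in each test be independent uniform signs. One sign of each pair is unobserved. The posterior variance of $\tau_t$ is therefore $1/n$, and $\rho\ge1/n$. ∎

### D.2 Proof of Theorem 3(ii)

If $D<2b$, the claim follows from (i) and $\log(1+x)\le x$. Assume that $D\ge2b$.

**The prior.** In each block, fix $m=\lfloor D/(2b)\rfloor$ units and call them *receivers*. One at a time, give each receiver $i$ a uniformly random $b$-subset $S_i$ of its block that is disjoint from the earlier subsets. Put $\mathcal N_i=\{i\}\cup S_i$ for receivers, and $\mathcal N_i=\{i\}$ for all other units. Then (A1) holds.

Let $\varepsilon_0=\min(p,1-p)^{\beta/2}$ and $0\le\varepsilon\le\varepsilon_0$, so that $\varepsilon|\chi_{S_i}|\le1$. Independently, draw uniform signs $\sigma_1,\dots,\sigma_T$ and uniform variables $\xi_{it}\in[-1,1]$. For a receiver $i$, set
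$$Y_{it}(z)=\begin{cases}+1&\text{if }\xi_{it}\le\varepsilon\sigma_t\chi_{S_i}(z),\\-1&\text{otherwise.}\end{cases}$$
This function depends on at most $b$ coordinates, so (A2) holds. Its average over $\xi_{it}$ is $\varepsilon\sigma_t\chi_{S_i}(z)$.

Given the signs and the graph, $\tau_t$ has variance at most $4/n$ and mean $\mu\varepsilon\sigma_t$, where
$$\mu=\kappa_b\,gm/n,\qquad|\mu|\ge|\kappa_b|/(8b)>0.$$
By the triangle inequality and $\rho\ge1/n$,
$$\mathbb E\|\hat\tau-\mu\varepsilon\sigma\|^2\le\big(\sqrt{T\rho}+2\sqrt{T/n}\big)^2\le9T\rho.\tag{3}$$

**The information about $\sigma$.** Let $\mathbb P_\sigma$ be the law of the data given $\sigma$. Let $\mathbb P_0$ be the law for $\varepsilon=0$, under which the receivers' outcomes are uniform signs independent of each other and of $Z$.

Expand $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)$ by the chain rule, revealing $Z$ and then the outcome vectors of the receivers in order. By convexity, the term of receiver $i$ can only increase if we also condition on the earlier subsets. Under this conditioning, $S_i$ is uniform on a family $\mathcal S$ determined by the earlier subsets. At least $D/2$ units of the block are unused, so $|\mathcal S|\ge(D/(2b))^b$.

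Relative to the uniform law on $\{\pm1\}^T$, the outcome vector of $i$ has conditional density
$$f(y)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\prod_{t\le T}\big(1+\varepsilon\sigma_ty_t\chi_S(Z_t)\big).$$
Average $f^2$ over uniform $y$ and over $Z$, which is independent of $\mathcal S$. By orthonormality, the result is
$$\frac1{|\mathcal S|^2}\sum_{S,S'\in\mathcal S}\big(1+\varepsilon^2\mathbb 1[S=S']\big)^T\le1+\frac{e^{\varepsilon^2T}-1}{|\mathcal S|}.$$
Since the KL divergence is at most the $\chi^2$ divergence, the mutual information satisfies
$$\mathrm{MI}(\sigma;\text{data})\le\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le n(2b/D)^b\big(e^{\varepsilon^2T}-1\big).$$
This is at most $T/4$ for
$$\varepsilon^2=\min\Big\{\varepsilon_0^2,\ \frac1T\log\Big(1+\frac{TD^b}{4(2b)^bn}\Big)\Big\}.$$

**The risk.** Let $\bar\sigma_t$ be the posterior mean of $\sigma_t$. Pinsker's inequality gives $\mathbb E\bar\sigma_t^2\le2\,\mathrm{MI}(\sigma_t;\text{data})$. Because the signs are independent, these informations sum to at most $\mathrm{MI}(\sigma;\text{data})$. Hence
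$$\mathbb E\|\hat\tau-\mu\varepsilon\sigma\|^2\ge\mu^2\varepsilon^2\sum_t(1-\mathbb E\bar\sigma_t^2)\ge\mu^2\varepsilon^2T/2.$$
With (3), this gives $\rho\ge\mu^2\varepsilon^2/18$. The claim follows from $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$ and $x\ge0$. ∎

### D.3 Proof of Theorem 3(iii)

Let
$$T'=\min\Big\{T,\ \Big\lfloor\log_4\frac{D^2}{1152n}\Big\rfloor\Big\}.$$
It suffices to show that $T\rho\ge T'/288$, and we may assume that $T'\ge1$. Only the first $T'$ tests will have nonzero outcomes. Call a unit's outcome vector in $\{0,1\}^{T'}$ its *pattern*.

Put $K=2^{T'}$, $m=\lfloor D/2\rfloor\ge D/3$ and $\ell=\lfloor m/(2K)\rfloor$. Since $K\le D/33$, we have $\ell\ge1$, and so $\ell\ge m/(4K)$.

**A smooth law for counts.** On $\mathbb Z$, let $\psi(k)=(\ell-|k-\ell|)_+$ and $\pi=\psi^2/\|\psi\|^2$. Then $\|\psi\|^2\ge2\ell^3/3$ and $\|\psi-\psi(\cdot-1)\|^2=2\ell$. By the triangle inequality, for every integer $\Delta$,
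$$\big\|\sqrt\pi-\sqrt{\pi(\cdot-\Delta)}\big\|^2\le3\Delta^2/\ell^2.\tag{4}$$

**Two priors.** In each block, fix distinct units $j_1,\dots,j_m$. Create $m$ *active* roles and $D-m$ *decoy* roles, and assign them to the block's units by a uniform permutation.

- Decoys have outcomes that do not depend on treatment. For each nonzero pattern $y$, the number of decoys with pattern $y$ is an independent draw $\nu_y\sim\pi$. The other decoys have the zero pattern. This is feasible because $2\ell K\le m$.
- Under prior 1, active role $a$ has outcome function $z\mapsto z_{j_a}$ in each test $t\le T'$.
- Under prior 0, it has the constant outcome $Z'_{j_a,t}$, where $Z'$ is an independent copy of $Z$.

Blocks are generated independently. Both priors satisfy A1–2, with additive outcomes and degrees at most two. Under prior 0, $\tau=0$. Under prior 1, $\tau$ equals a fixed vector $\delta$ with $\delta_t=gm/n\ge1/6$ for $t\le T'$.

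**Their distance.** Condition on $(Z,Z')$. In a given block, let $N_y(Z)$ count the indices $a$ with $(Z_{j_a,t})_{t\le T'}=y$. The count of a nonzero pattern $y$ is $N_y(Z)+\nu_y$ under prior 1, and $N_y(Z')+\nu_y$ under prior 0. Given all counts, the patterns are arranged uniformly within each block under both priors.

Each $N_y(Z)$ is binomial, so
$$\mathbb E\sum_y\big(N_y(Z)-N_y(Z')\big)^2=2\sum_y\operatorname{Var}N_y(Z)\le2m.$$
The squared Hellinger distance, normalized as in (4), is subadditive over products and bounds the squared total variation distance. Averaging over $(Z,Z')$, the two laws of the data therefore satisfy
$$\mathrm{TV}^2\le\frac{6gm}{\ell^2}\le\frac{288\,nK^2}{D^2}\le\frac14.$$

Finally, $\|\hat\tau\|^2+\|\hat\tau-\delta\|^2\ge\|\delta\|^2/2$ pointwise. Averaging the two priors gives
$$T\rho\ge\frac{\|\delta\|^2}4(1-\mathrm{TV})\ge\frac{T'}{288}.\qquad∎$$

### D.4 Proof of Corollary 2

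The upper bound follows from Theorem 1 and the estimator $\hat\tau=0$. For the lower bound, Theorem 3(i) supplies the term $1/n$.

If $TD^b\ge nD^\gamma$, part (ii) supplies the other term. If $D^2\ge nD^\gamma$, part (iii) supplies it once $D$ exceeds a constant $D_0$ that depends on $(p,\beta,d,\gamma)$. In the remaining case $D\le D_0$ and $n\le D_0^2$, so the logarithm in (ii) is at least a constant multiple of $\log D$. ∎

### D.5 Proof of Theorem 4

Use the prior of Section D.2 with $D=n$ and with $b$ replaced by 1. Then $S_i=\{j(i)\}$ for a uniformly random injection $j$ from the receivers into $[n]$, and (3) holds. When $\varepsilon=0$ we have $\tau=0$, so $\mathbb E_0\|\hat\tau\|^2\le T\rho$.

The receivers' outcomes are signs and all other outcomes are zero. On this support we can write
$$\hat\tau_t=\sum_{|A|\le k}a_{t,A}(Z)\,Y_A,\qquad Y_A=\prod_{(i,u)\in A}Y_{iu},$$
where $A$ ranges over sets of receiver–test pairs. Then $\mathbb E_0\hat\tau_t^2=\sum_A\mathbb E\,a_{t,A}^2$. Let $f_{t,A}(Z)=\mathbb E[\sigma_tY_A\mid Z]$. By Cauchy–Schwarz,
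$$(\mathbb E\,\sigma_t\hat\tau_t)^2\le\mathbb E_0\hat\tau_t^2\cdot\sum_{|A|\le k}\mathbb Ef_{t,A}^2.\tag{5}$$

Averaging over the variables $\xi_{iu}$ gives
$$f_{t,A}(Z)=\varepsilon^{|A|}\ \mathbb E_\sigma\Big[\sigma_t\prod_{(i,u)\in A}\sigma_u\Big]\ \mathbb E_j\prod_{(i,u)\in A}\chi_{\{j(i)\}}(Z_u).$$
This vanishes unless test $t$ occurs an odd number of times in $A$ and every other test occurs an even number of times. Such a set has size $2q+1$ for some $q\ge0$. It splits into one element from test $t$ and $q$ pairs, each pair lying in a single test. Hence at most $\binom nr\,r\,(Tr^2)^q$ such sets of this size involve exactly $r$ receivers.

Let $j'$ be an independent copy of $j$. For a set $A$ of this kind with $r$ receivers, orthonormality gives
$$\mathbb Ef_{t,A}^2=\varepsilon^{2|A|}\Pr\Big(\{(j(i),u):(i,u)\in A\}=\{(j'(i),u):(i,u)\in A\}\Big)\le\frac{\varepsilon^{2|A|}}{\binom nr}.$$
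The inequality holds because the event forces $j$ and $j'$ to map the $r$ receivers onto the same set. Summing over $r\le2q+1\le k$,
$$\sum_{|A|\le k}\mathbb Ef_{t,A}^2\le\varepsilon^2\sum_{q:\,2q+1\le k}(2q+1)^2\,(Tk^2\varepsilon^4)^q.$$

Take $\varepsilon^2=\varepsilon_0^2/(k\sqrt T)$. Since $\varepsilon_0^2\le1/2$, we have $Tk^2\varepsilon^4\le1/4$, and the right side is at most 9. If $k=1$, only $q=0$ occurs, and the same bound holds with $\varepsilon=\varepsilon_0$.

Now (5) gives $|\mathbb E\langle\sigma,\hat\tau\rangle|/T\le3\sqrt\rho$, while (3) gives $|\mathbb E\langle\sigma,\hat\tau\rangle|/T\ge|\mu|\varepsilon-3\sqrt\rho$. Therefore $\rho\ge\mu^2\varepsilon^2/36$, which proves both claims. ∎
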